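# SCREENED CONSENSUS: MINIMAX MARGINS FOR CALIBRATED SCORE RECOVERY VIA EMPIRICAL IMAGE MISMATCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

TransDiff recovers the pre-attack output of an image-quality metric by comparing $m$ transformed scores with score shifts measured on $n$ clean images. Its guarantee requires the population margin to exceed the image mismatch, the residual attack, and sampling terms of order at least $m^{-1/2}+n^{-1/2}$. We determine how far this requirement can be lowered in the same model, which has a fixed Gaussian bandwidth, a fixed target image, arbitrary dependence across transformations, and iid or full-bank views. Our rates hold at fixed confidence, up to constant factors, in the worst case over finite banks and target images. For TransDiff, the sharp sampling term is $m^{-1}+n^{-3/5}$. For the best rule based on the same scores, it is
$$m^{-1}+n^{-1/2}\min(m,n)^{-1/4}.$$
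We attain this rate by discarding candidate scores with large estimated mismatch before maximizing agreement. The mismatch and attack terms of the original guarantee are already of optimal order. The lower bounds concern recovery to within one bandwidth and hold for every positive mismatch tolerance, however small.

## 1 INTRODUCTION

An adversarial perturbation can move the output of a no-reference image-quality metric far from its original value. TransDiff (Anonymous, 2027) estimates that value from transformed copies of the attacked image. It records how each transformation shifts the score of clean images, then selects the candidate score that best agrees with these records.

Its analysis is organized around a population margin $H(d)$, the expected loss of agreement caused by a score error $d$. At fixed confidence, Theorem 1 of that paper gives
$$H(\widehat y-y^*)\lesssim \chi_x+\frac{\tau}{h}+\frac1{\sqrt m}+\sqrt{\frac{\log 2K}{n}}+\rho .$$
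Here $\chi_x$ is the image mismatch, $\tau$ the mean attack shift, $h$ the bandwidth, $K$ the bank size, and $\rho$ the optimization error. This leaves two questions open. Does TransDiff need this much margin? Could another rule use the same measurements better?

We answer both without adding assumptions. The table lists the sample sizes needed, up to constants, to recover the score within one bandwidth. It assumes that all larger errors have margin at least $\gamma$, and that mismatch and attack are bounded by small multiples of $\gamma$ and $\gamma h$.

| | Views | Calibration images |
|---|---|---|
| Original guarantee (sufficient) | $m\gtrsim\gamma^{-2}$ | $n\gtrsim\gamma^{-2}\log 2K$ |
| TransDiff (sharp in the worst case) | $m\gtrsim\gamma^{-1}$ | $n\gtrsim\gamma^{-5/3}$ |
| Best rule (sharp in the worst case) | $m\gtrsim\gamma^{-1}$ | $n\gtrsim\gamma^{-4/3}$ and $n^2m\gtrsim\gamma^{-4}$ |

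The improvement comes from the mismatch $\chi_x$, which the original paper uses only in its analysis. Small mismatch means that the entire agreement curve is close to a translate of a template, and calibration data can estimate this template. TransDiff uses only the location of the peak. Matching the whole curve is reliable in the regime where the peak is noisiest.

Our contributions are:

- We find the worst-case margin requirement of TransDiff at its given bandwidth. It has no logarithmic factor and does not depend on the bank size (Theorem 1).
- We introduce screened consensus, which needs polynomially fewer calibration images in the worst case and no additional metric evaluations (Theorem 2).
- We prove a matching lower bound for every rule that observes the joint calibration matrix and the same views (Theorem 3).

## 2 RELATED WORK

**Calibrated score consensus.** The model, the agreement objective, and the quantities $H$, $\chi_x$ and $\tau$ are due to Anonymous (2027). That paper also observes that shifts shared by all views cannot be averaged away. It proves no lower bound in $n$ or $m$, and we know of no earlier sharp rate in terms of its margin.

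**Minimum-MMD estimation.** When observations share one law from a known model, minimum maximum mean discrepancy (MMD) estimators have error $O(m^{-1/2})$ without entropy conditions (Briol et al., 2019; Chérief-Abdellatif & Alquier, 2022). Wolfer & Alquier (2022) give variance-sensitive refinements. Since $H$ is an average of squared MMDs, these results correspond to our $1/m$ term when all views have the same known law. With known but different laws, TransDiff is the location case of the linear-time estimator of Alquier & Gerber (2020), for which they prove asymptotic guarantees. Here the laws both differ and are learned, with arbitrarily dependent calibration errors.

**Learning the noise law.** Gerber et al. (2023) establish a trade-off between simulated and observed samples for testing two MMD-separated hypotheses. Mode and center-of-symmetry estimation from an iid scalar sample are studied by Arias-Castro et al. (2021), Chacón & Fernández Serrano (2024), and Compton & Valiant (2025), among others. Our problem has a continuum of candidates, no smoothness or unimodality assumption, and only an approximate link between the target and the calibration population.

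**Techniques.** Proposition 1 is an inequality of Nash (1958) type, and its counting proof is related to the sumset argument of Halász (1977). The logarithmic maximization in Lemma 4 is borrowed from optimal design (Kiefer & Wolfowitz, 1960) and change of density (Lewis, 1978). We also use peeling, Rosenthal's (1970) inequality, and Le Cam's method.

## 3 METHOD

### 3.1 Target and calibration

Let $f$ be the metric, $\Phi$ a finite bank with probability weights $q_\phi$, and $\Delta_\phi(z)=f(\phi(z))-f(z)$. Calibration records $\Delta_{\phi,j}=\Delta_\phi(X_j)$ for every $\phi$ on $n\ge2$ iid images. The joint law of the shifts across transformations is arbitrary.

The target image $x$ is fixed before calibration, and $y^*=f(x)$. Its attacked, transformed scores are
$$a_\phi=y^*+\Delta_\phi(x)+t_\phi . \tag{1}$$
The attack shifts $t_\phi$ may depend on the calibration sample. Once they are fixed, $m\ge1$ transformations are drawn iid from $q$, with empirical frequencies $w_\phi$. We write $m=\infty$ for full-bank inference, where $w=q$, and put $\ell=\min(m,n)$.

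A *rule* is a possibly randomized function of $q$, the bandwidth, the full calibration matrix, and the observed pairs $(\phi,a_\phi)$. It has no access to pixels.

### 3.2 Margin and mismatch

Let $k_h(u,v)=e^{-(u-v)^2/2h^2}$. Write $\|\cdot\|$ for the norm of its reproducing-kernel Hilbert space $\mathcal H$, and $\mu_Q=\int k_h(z,\cdot)\,Q(dz)$. The operator $T_d$ translates a function or measure by $d$. For independent calibration images $X,X'$ and an independent $\phi\sim q$, define
$$
\begin{gathered}
Q_x=\mathcal L\big(\Delta_\phi(x)-\Delta_\phi(X')\big),\qquad Q_0=\mathcal L\big(\Delta_\phi(X)-\Delta_\phi(X')\big),\\
G=\mu_{Q_0},\qquad g=G(0),\qquad H(d)=g-G(d),\qquad \chi_x=\|\mu_{Q_x}-G\| .
\end{gathered}\tag{2}
$$
For a fixed $h>0$, let $\mathcal I(\chi,\tau)$ be the class of all instances with $\chi_x\le\chi$ whose attack always satisfies $\sum_\phi q_\phi|t_\phi|\le\tau$.

### 3.3 Screening and recovery

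TransDiff returns a score that maximizes, to within $\rho\ge0$, the agreement
$$\widehat S(v)=\sum_\phi w_\phi\,\frac1n\sum_{j=1}^n k_h(a_\phi-\Delta_{\phi,j},v). \tag{3}$$

*Screened consensus* uses two disjoint sets of $n'=\lfloor n/2\rfloor$ calibration images. It computes $\widehat S$ from the first. From the shifts $\Delta'_{\phi,j}$ of the second, it computes a template and an empirical mismatch:
$$\widehat G(z)=\sum_\phi \frac{q_\phi}{n'^2}\sum_{i,j}k_h(\Delta'_{\phi,i}-\Delta'_{\phi,j},z),\qquad \widehat\chi(v)=\|\widehat S-T_v\widehat G\| . \tag{4}$$
For a constant $A$, it keeps the candidates
$$\mathcal V=\Big\{v:\ \widehat\chi(v)^2\le\inf_{v'}\widehat\chi(v')^2+A\widehat u\Big\},\qquad \widehat u=\frac{\widehat G(0)}{\ell}+\ell^{-3/2}. \tag{5}$$
It returns any $\widehat y\in\mathcal V$ with $\widehat S(\widehat y)\ge\sup_{\mathcal V}\widehat S-\rho$.

Up to an additive constant, $-\widehat\chi(v)^2/2$ is the agreement objective with the Gaussian kernel replaced by $\widehat G$. Screening is therefore a second one-dimensional search on the same scores. It requires no knowledge of $H$, $\chi_x$ or $\tau$.

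## 4 HOW MUCH MARGIN RECOVERY NEEDS

The two rates to be compared are
$$\Gamma_{\rm TD}=\chi+\frac\tau h+\frac1m+n^{-3/5},\qquad \Gamma_*=\chi+\frac\tau h+\frac1m+n^{-1/2}\ell^{-1/4}. \tag{6}$$
A bound $H(\widehat y-y^*)\le\Gamma$ implies $|\widehat y-y^*|<r$ whenever $\inf_{|d|\ge r}H(d)>\Gamma$. For the converse, we say that an instance *defeats a rule at margin $\gamma$* if
$$\inf_{|d|\ge h}H(d)\ge\gamma\qquad\text{and}\qquad \Pr\{|\widehat y-y^*|\ge h\}\ge\tfrac13 .$$
In this section, $c$ and $C$ are positive absolute constants, and constants with subscript $\beta$ depend only on $\beta$.

### 4.1 Population signal of the whole curve

The margin compares two values of $G$. The analogous signal for the whole curve is $J(d)=\|G-T_dG\|^2$.

**Proposition 1 (Height forces separation).** *For every instance and every $d$,*
$$H(d)^2\le J(d)\le 2H(d),\qquad J(d)\ge c\,g^3\min\{1,d^2/h^2\}. \tag{7}$$

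The curve $G$ has bounded area, so a tall curve cannot be nearly invariant under translation.

This suggests both exponents. Calibration perturbs one value of the curve by about $\sqrt{g/n}$. An instance whose smallest margin beyond one bandwidth is $\gamma$ has $g\lesssim\gamma^{1/3}$, and balancing noise against margin gives $\gamma\asymp n^{-3/5}$. The whole-curve comparison has squared signal at least of order $g^3$ and squared noise of order $g/\ell$, so it succeeds when $g\gg\ell^{-1/2}$. For smaller $g$, the noise at the peak is at most of order $n^{-1/2}\ell^{-1/4}$. Appendix A proves these estimates uniformly over candidates.

### 4.2 The rate of TransDiff

**Theorem 1 (Sharp rate for TransDiff).** *Let $n\ge2$, $1\le m\le\infty$ and $\chi,\tau\ge0$.*

*(a) For every $\beta\in(0,1)$ and every instance in $\mathcal I(\chi,\tau)$, with probability at least $1-\beta$ TransDiff satisfies*
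$$H(\widehat y-y^*)\le C_\beta(\Gamma_{\rm TD}+\rho).$$

*(b) If $\chi>0$, some instance in $\mathcal I(\chi,\tau)$ defeats TransDiff with $\rho=0$ at margin $c\min\{1,\Gamma_{\rm TD}\}$.*

The calibration term already appears when every image has zero mismatch.

**Proposition 2 (A symmetric hard instance).** *Let $W$ be a positive integer with $CW\le n\le cW^5$ and $W^3\le m\le\infty$. There is a bank whose transformations all have the same triangular shift law on $2W-1$ lattice points, with $g\ge1/(2W)$, such that the following holds. Every image has $\chi_x=0$. On every image, without attack, TransDiff with $\rho=0$ errs by at least $h$ with probability at least $1/3$.*

### 4.3 The gain from screening

**Theorem 2 (Screened recovery).** *For every $\beta\in(0,1)$ there are constants $A_\beta,C_\beta$ with the following property. For all $n\ge2$, $1\le m\le\infty$ and every instance in $\mathcal I(\chi,\tau)$, with probability at least $1-\beta$ screened consensus with $A=A_\beta$ satisfies*
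$$\boxed{H(\widehat y-y^*)\le C_\beta\Big(\chi+\frac\tau h+\frac1m+\frac1{n^{1/2}\min(m,n)^{1/4}}+\rho\Big).}$$
*If $\chi=\tau=0$ and $\ell\ge C_\beta g^{-2}$, then on the same event $|\widehat y-y^*|\le C_\beta h/(g\sqrt\ell)$.*

On the banks of Proposition 2, screening therefore succeeds with order $W^2$ calibration images and views. TransDiff can fail with order $W^5$ images and the full bank.

### 4.4 No rule needs less margin

**Theorem 3 (Minimax lower bound).** *Let $n\ge2$, $1\le m\le\infty$, $\chi>0$ and $\tau\ge0$. Every rule is defeated at margin $c\min\{1,\Gamma_*\}$ by some instance in $\mathcal I(\chi,\tau)$.*

The optimal sampling term thus has three regimes:
$$m^{-1}\ \ (m\le n^{2/3}),\qquad n^{-1/2}m^{-1/4}\ \ (n^{2/3}\le m\le n),\qquad n^{-3/4}\ \ (m\ge n).$$
As $n$ grows, TransDiff matches this term exactly when $m=O(n^{3/5})$.

The main construction places a small peak on a broad curve. The curve is too broad to locate with $\ell$ observations, and the peak is too small to find with $n$ calibration images. Three groups of transformations are balanced so that their mismatches cancel. Appendix B gives the details.

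## 5 CONCLUSION

In the model of TransDiff, the worst-case margin needed for recovery within one bandwidth is of order $\min\{1,\Gamma_*\}$, for any positive mismatch tolerance. Maximizing agreement does not reach it in general, but screening by estimated mismatch does.

The lower bounds use large constructed banks, and Theorem 3 chooses the target image adversarially, as the original guarantee permits. They do not cover rules that choose their own views or guarantees averaged over images. We have not optimized constants, and we make no empirical claim about the original 48-entry bank.

## REFERENCES

Pierre Alquier and Mathieu Gerber. Universal robust regression via maximum mean discrepancy. arXiv:2006.00840, 2020.

Anonymous. TransDiff: Plug-and-play adversarial defense for no-reference image quality assessment via calibrated score consensus. Submission to ICLR, 2027.

Ery Arias-Castro, Wanli Qiao, and Lin Zheng. Estimation of the global mode of a density: Minimaxity, adaptation, and computational complexity. arXiv:2104.07870, 2021.

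François-Xavier Briol, Alessandro Barp, Andrew Duncan, and Mark Girolami. Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944, 2019.

José E. Chacón and Javier Fernández Serrano. Mode-based estimation of the center of symmetry. arXiv:2406.08241, 2024.

Badr-Eddine Chérief-Abdellatif and Pierre Alquier. Finite sample properties of parametric MMD estimation: Robustness to misspecification and dependence. *Bernoulli*, 28(1), 2022.

Spencer Compton and Gregory Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.

Patrik Róbert Gerber, Tianze Jiang, Yury Polyanskiy, and Rui Sun. Kernel-based tests for likelihood-free hypothesis testing. In *NeurIPS*, 2023.

Gábor Halász. Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 8, 1977.

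Jack Kiefer and Jacob Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 1978.

John Nash. Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics*, 80, 1958.

Haskell P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8, 1970.

Geoffrey Wolfer and Pierre Alquier. Variance-aware estimation of kernel mean embedding. arXiv:2210.06672, 2022.

## A PROOFS OF THE RECOVERY RESULTS

Rescale and translate so that $h=1$ and $y^*=0$, and write $k(z)=e^{-z^2/2}$. "With high probability" means with failure probability at most $\beta/10$. Each proof uses at most six such events. Unnumbered constants may change between lines, and they may depend on $\beta$ once such an event is used.

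### A.1 Kernel facts

Let $\kappa$ be the standard normal law. Each $F\in\mathcal H$ has a representation
$$F(z)=\int e^{-i\xi z}\widetilde F(\xi)\,d\kappa(\xi),\qquad \|F\|^2=\int|\widetilde F|^2d\kappa .$$
In particular $\|F\|_\infty\le\|F\|$. Also, $\widetilde{\mu_Q}$ is the characteristic function of $Q$, and $\langle\mu_Q,F\rangle=\int F\,dQ$. Plancherel's theorem and the Gaussian decay of the density of $\kappa$ give
$$\|F\|_*^2:=\int_{\mathbb R}(F^2+F'^2+F''^2)\le C\int e^{-\xi^2/4}|\widetilde F|^2d\kappa\le C\|F\|^2 . \tag{8}$$
The Sobolev inequality on unit intervals gives
$$\sum_{i\in\mathbb Z}\ \sup_{[i,i+1]}(F^2+F'^2)\le C\|F\|_*^2 . \tag{9}$$
For a probability measure $Q$, the decay and positivity of $k$ give
$$\sum_{i\in\mathbb Z}\ \sup_{[i,i+1]}\mu_Q\le C,\qquad Q([i,i+1])\le C\|\mu_Q\|_\infty . \tag{10}$$

Let $p_\phi$ be the characteristic function of $\Delta_\phi(X)$. Then $\widetilde G=\lambda:=\sum_\phi q_\phi|p_\phi|^2$ takes values in $[0,1]$, and
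$$g=\int\lambda\,d\kappa,\qquad H(d)=\int\lambda\,(1-\cos\xi d)\,d\kappa,\qquad J(d)=2\int\lambda^2(1-\cos\xi d)\,d\kappa . \tag{11}$$
Thus $0\le H\le g=\|G\|_\infty\le1$ and $J\le2H$. Moreover, $H(d)=(G-T_dG)(0)\le\sqrt{J(d)}$.

### A.2 Counting competing scores

Put $\mathcal B(u)=\{d:J(d)\le u\}$ for $u>0$. Part (b) of the next lemma completes the proof of Proposition 1.

**Lemma 1.** *There are absolute constants $c_0,c_1>0$ such that:*

*(a) If $u\le c_0g^2$, then $\mathcal B(u)$ is covered by $C(1+u/g^3)$ unit intervals.*

*(b) $J(d)\ge c_1g^3\min\{1,d^2\}$ for all $d$.*

*(c) If $\|G\|^2>u$, then $\mathcal B(u)$ is covered by $C/u$ unit intervals.*

*Proof.* Let $1\le d_1<\dots<d_M$ be points of $\mathcal B(u)$ at mutual distance at least one. For $i\ge0$,
$$G(id_M+d_j)-g=\sum_{l=1}^i(G-T_{d_M}G)(ld_M)+(G-T_{d_j}G)(id_M+d_j).$$
By Cauchy–Schwarz and Eqs. (8)–(9), the right side has absolute value at most $C\sqrt{(i+1)u}$. For a small enough $c_0$, this is at most $g/2$ whenever $i<I:=\lfloor c_0g^2/u\rfloor$.

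The $IM$ points $id_M+d_j$, with $0\le i<I$ and $1\le j\le M$, are at mutual distance at least one. Equation (10) therefore gives $IMg/2\le C$. If $u\le c_0g^2$, then $I\ge c_0g^2/(2u)$, and hence
$$M\le Cu/g^3 .$$
Taking a maximal separated set and using that $J$ is even proves (a).

For $|d|\ge1$ and any $u>J(d)$, apply this with $M=1$. Either $u>c_0g^2\ge c_0g^3$ or $u\ge g^3/C$, so $J(d)\ge cg^3$. For $0<|d|<1$, take $j=\lceil1/|d|\rceil\le2/|d|$ and use the triangle inequality $J(jd)\le j^2J(d)$. This proves (b).

For (c), note that $\mu_{Q_0*Q_0}(d)=\langle G,T_dG\rangle=\|G\|^2-J(d)/2$. This exceeds $u/2$ on $\mathcal B(u)$, so Eq. (10) gives the cover. □

### A.3 Uniform calibration and sampling concentration

Let $\nu_1,\dots,\nu_N$ be iid random probability measures on $\mathbb R$ whose mean $Q$ satisfies $\|\mu_Q\|_\infty\le C'g$. Constants in this subsection may depend on $C'$. Define
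$$\mathcal N(F)=\frac1N\sum_{j=1}^N\int F\,d\nu_j-\int F\,dQ,\qquad \sigma^{12}=\Big(\frac gN\Big)^6+\frac g{N^{11}} .$$
For a random variable $Y$, write $[Y]_{12}=(\mathbb E|Y|^{12})^{1/12}$.

**Lemma 2.** *For every fixed $F\in\mathcal H$:*

*(a) $[\mathcal N(F)]_{12}\le C\sigma\|F\|_*$.*

*(b) $\mathbb E\sup_{d\in\mathbb R}|\mathcal N(T_dF)|^{12}\le Cg^{-1}\sigma^{12}\|F\|^{12}$.*

*(c) If $\|F-T_dF\|\le\eta$ on a closed subset $E$ of a unit interval, then $\big[\sup_{d\in E}|\mathcal N(F-T_dF)|\big]_{12}\le C\sigma\eta$.*

*Proof.* Rosenthal's inequality for iid centered variables states that
$$\mathbb E\Big|\frac1N\sum_jY_j\Big|^{12}\le C\Big(\frac{(\mathbb EY_1^2)^6}{N^6}+\frac{\mathbb E|Y_1|^{12}}{N^{11}}\Big).$$
Let $\psi$ be a translate of $F$ or $F'$, and put $V(\psi)=\int\psi^2dQ$. Equations (9)–(10) give $V(\psi)\le Cg\|F\|_*^2$ and $\|\psi\|_\infty\le C\|F\|_*$. By Jensen's inequality, the second and twelfth moments of $\int\psi\,d\nu_1$ are at most $V(\psi)$ and $\|\psi\|_\infty^{10}V(\psi)$. Hence
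$$\mathbb E|\mathcal N(\psi)|^{12}\le Cg^{-1}\sigma^{12}\|F\|_*^{10}\,V(\psi), \tag{12}$$
which gives (a).

For (b), put $Y(d)=\mathcal N(T_dF)$ and use $\sup|Y|^{12}\le C\int(|Y|^{12}+|Y'|^{12})$. Apply Eq. (12), the identity $\int V(T_d\psi)\,dd=\int\psi^2$, and Eq. (8).

For (c), write $F=\sum_{j\ge1}F_j$, where $\widetilde F_j=\widetilde F\,\mathbf 1\{j-1\le|\xi|<j\}$. The series converges in $\mathcal H$, hence uniformly. Fix $j$ and cut the unit interval into $j$ equal closed pieces. In a piece that meets $E$, let $d_1\le d_2$ be the extreme points of $E$. Since $|1-e^{i\vartheta}|\ge|\vartheta|/2$ for $|\vartheta|\le1$,
$$(d_2-d_1)\|F_j'\|\le2\|T_{d_1}F_j-T_{d_2}F_j\|\le4\eta .$$
Moreover,
$$\sup_{d\in[d_1,d_2]}|\mathcal N(F_j-T_dF_j)|\le|\mathcal N(F_j-T_{d_1}F_j)|+\int_{d_1}^{d_2}|\mathcal N(T_dF_j')|\,dd .$$
By (a), Eq. (8) and Minkowski's inequality, the right side has $L^{12}$ norm at most $C\sigma\eta\,e^{-(j-1)^2/8}$. Sum over the $j$ pieces and then over $j$. □

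**Lemma 3.** *(a) For every $u>0$,*
$$\Big[\sup_{d\in\mathcal B(u)}|\mathcal N(k-T_dk)|\Big]_{12}\le C\Big(\frac{\min\{u^{1/6},\sqrt u/g\}}{\sqrt N}+N^{-11/12}\Big).$$

*(b) Put $u_0=g/\ell+\ell^{-3/2}$. If $N\ge\ell/3$ and a fixed $F$ satisfies $\|F-G\|^2\le C'u_0$, then for every $u\ge u_0$,*
$$\Big[\sup_{d\in\mathcal B(u)}|\mathcal N(F-T_dF)|\Big]_{12}\le Cu^{2/3}u_0^{1/3}.$$

*Proof.* (a) Suppose first that $u<c_1g^3$, so the minimum is comparable to $\sqrt u/g$. By Lemma 1(b), $\mathcal B(u)\subset[-\delta,\delta]$ with $\delta=\sqrt{u/(c_1g^3)}<1$. The supremum is at most $\int_{-\delta}^\delta|\mathcal N(T_dk')|\,dd$. By Lemma 2(a), its $L^{12}$ norm is at most
$$C\delta\sigma\le C\big(\sqrt u/(g\sqrt N)+N^{-11/12}\big).$$

If $u\ge c_1g^3$, the minimum is comparable to $u^{1/6}$. Use Lemmas 1(a) and 2(c) when $u\le c_0g^2$, and Lemma 2(b) otherwise. In both cases the twelfth moment is at most
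$$C\min\{u/g^3,\,1/g\}\,\sigma^{12}\le C\big(ug^3N^{-6}+N^{-11}\big)\le C\big(u^2N^{-6}+N^{-11}\big).$$

(b) On $\mathcal B(u)$ we have $\|F-T_dF\|\le C\sqrt u$. The twelfth moment is then at most $CM\sigma^{12}u^6$, where
$$M=\begin{cases}1+u/g^3,&u\le c_0g^2,\\ 1/u+1/g,&u>c_0g^2.\end{cases}$$
The first case follows from Lemmas 1(a) and 2(c). In the second, use Lemmas 1(c) and 2(c) if $\|G\|^2>u$. Otherwise $\|F\|\le C\sqrt u$ and Lemma 2(b) applies.

It remains to show $M\sigma^{12}\le Cu^2u_0^4$. In both cases $Mg\le C\ell^{3/2}$, so $Mg\ell^{-11}\le C\ell^{-9}\le Cu_0^6$. In the first case,
$$M(g/\ell)^6=(g/\ell)^6+u(g/\ell)^3\ell^{-3}\le u_0^6+uu_0^5 .$$
In the second, $g^6\le Cu^3$ and $g^5\le Cu^2$, so $M(g/\ell)^6\le Cu^2\ell^{-6}\le Cu^2u_0^4$. □

**Peeling.** Let $\Psi\ge0$ be a fixed function and let $s>0$. Suppose that a process $Y$ satisfies $\mathbb E\sup_{\Psi\le u}|Y|\le Cu^{2/3}s^{1/3}$ for all $u\ge s$. Summing over the levels $u=2^js$ gives
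$$\mathbb E\sup_d\frac{|Y(d)|}{(\Psi(d)+s)^{3/4}s^{1/4}}\le C\sum_{j\ge0}2^{2j/3-3j/4}\le C .$$
By Markov's and Young's inequalities, with high probability
$$|Y(d)|\le\Psi(d)/100+Cs\qquad\text{for all }d. \tag{13}$$

### A.4 Effect of view sampling

Let $\bar n$ be the number of images used in $\widehat S$, so $\bar n\in\{n,n'\}$ and $\bar n\ge n/3$. Define
$$R_0=\sum_{\phi,j}\frac{q_\phi}{\bar n}\delta_{\Delta_\phi(x)-\Delta_{\phi,j}},\qquad R_1=\sum_{\phi,j}\frac{q_\phi}{\bar n}\delta_{a_\phi-\Delta_{\phi,j}},\qquad R=\sum_{\phi,j}\frac{w_\phi}{\bar n}\delta_{a_\phi-\Delta_{\phi,j}} .$$
Then $\widehat S=\mu_R$. Since $\|k-T_tk\|\le|t|$, we have $\|\mu_{R_1}-\mu_{R_0}\|\le\tau$. Therefore
$$\widehat S=G+b+Z_{\rm cal}+Z_{\rm view},\qquad\|b\|\le\epsilon:=\chi+\tau, \tag{14}$$
where $Z_{\rm cal}=\mu_{R_0}-\mu_{Q_x}$ and $Z_{\rm view}=\mu_R-\mu_{R_1}$.

The functional $\langle Z_{\rm cal},\cdot\rangle$ has the form $\mathcal N$, with one random measure per calibration image and mean $Q_x$. It does not involve the attack. Given the calibration and the attack, $\langle Z_{\rm view},\cdot\rangle$ also has this form, with $N=m$ and mean $R_1$. For the full bank, $Z_{\rm view}=0$.

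**Lemma 4.**
$$\mathbb E\sup_d\frac{|Z_{\rm view}(0)-Z_{\rm view}(d)|^2}{H(d)+1/\bar n}\le\frac2m .$$

*Proof.* Write $Z=Z_{\rm view}$, and let $\widehat p_\phi$ be the empirical characteristic function of the shifts. Conditionally, $\widetilde Z(\xi)$ is a centered average of $m$ iid terms $e^{i\xi a_\phi}\overline{\widehat p_\phi(\xi)}$. Their moduli do not depend on the attack, so
$$\mathbb E|\widetilde Z(\xi)|^2\le\frac1m\sum_\phi q_\phi\,\mathbb E|\widehat p_\phi(\xi)|^2\le\frac{\lambda(\xi)+1/\bar n}m .$$
Put $\omega_d(\xi)=|1-e^{-i\xi d}|^2/(H(d)+1/\bar n)$. By Eq. (11), $\int\omega_d\,(\lambda+1/\bar n)\,d\kappa\le2$.

Fix a finite set of values $d$ and a number $\eta>0$. Let $\omega$ maximize $\int\log(\omega+\eta)\,d\kappa$ over the convex hull of the corresponding $\omega_d$. This choice is deterministic. The derivative toward each $\omega_d$ is nonpositive, so
$$\int\frac{\omega_d}{\omega+\eta}\,d\kappa\le\int\frac{\omega}{\omega+\eta}\,d\kappa\le1 .$$
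By Cauchy–Schwarz, simultaneously for these $d$,
$$\frac{|Z(0)-Z(d)|^2}{H(d)+1/\bar n}\le\Big(\int|\widetilde Z|\sqrt{\omega_d}\,d\kappa\Big)^2\le\int|\widetilde Z|^2(\omega+\eta)\,d\kappa .$$
The right side has expectation at most $(2+2\eta)/m$. Let $\eta\to0$, increase the finite set to the rationals, and use continuity in $d$. □

With high probability, Lemma 4 gives $|Z_{\rm view}(0)-Z_{\rm view}(d)|\le H(d)/2+C(1/m+1/n)$ for all $d$. On this event, Eq. (14) shows that every $d$ with $\widehat S(d)\ge\widehat S(0)-\rho$ satisfies
$$H(d)\le C\Big(\rho+\epsilon+\frac1m+\frac1n\Big)+2\,|\langle Z_{\rm cal},k-T_dk\rangle| . \tag{15}$$

### A.5 Proof of Theorem 1(a)

Since $H\le g$, we may assume $\chi\le g$. Then $\|\mu_{Q_x}\|_\infty\le2g$, so Appendix A.3 applies to $Z_{\rm cal}$. Put $s=n^{-3/5}$. Because $\{H\le u\}\subset\mathcal B(2u)$, Lemma 3(a) gives, for $u\ge s$,
$$\mathbb E\sup_{H(d)\le u}|\langle Z_{\rm cal},k-T_dk\rangle|\le C(u^{1/6}s^{5/6}+s)\le Cu^{2/3}s^{1/3}.$$
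Apply Eq. (13) with $\Psi=H$, and substitute the result into Eq. (15) at $d=\widehat y$. □

### A.6 Proof of Theorem 2

Since $H\le g$, we may assume $g\ge\epsilon+n^{-3/4}$. This also holds under the hypotheses of the theorem's last sentence.

**Template error.** Let $\widehat p'_\phi$ be the empirical characteristic functions from the second half, and put $\zeta^2=\sum_\phi q_\phi|\widehat p'_\phi-p_\phi|^2$. At each frequency,
$$\Big|\sum_\phi q_\phi|\widehat p'_\phi|^2-\lambda\Big|\le2\sqrt\lambda\,\zeta+\zeta^2 .$$
We have $\mathbb E\zeta^2\le C/n$ and, by Jensen's inequality, $\mathbb E\zeta^4\le C/n^2$. Integrating against $\kappa$ shows that, with high probability,
$$\|\widehat G-G\|^2\le C(g/n+n^{-2})\le Cu_0 . \tag{16}$$
On this event $|\widehat u-u_0|\le\|\widehat G-G\|/\ell\le C\ell^{-3/2}$. Both $\widehat u$ and $u_0$ are at least $\ell^{-3/2}$, so $u_0/C_1\le\widehat u\le C_1u_0$.

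**Noise in the screening objective.** Lemma 2(b) and $g\ge n^{-3/4}$ give
$$\mathbb E\|Z_{\rm cal}\|_\infty^{12}\le C(g^5n^{-6}+n^{-11})\le Cg^{12}.$$
Hence, with high probability, $\|\mu_{R_1}\|_\infty\le g+\epsilon+\|Z_{\rm cal}\|_\infty\le Cg$.

Put $F_d=\widehat G-T_d\widehat G$. On the two preceding events, we apply Lemma 3(b) and Eq. (13) twice with $F=\widehat G$. For $Z_{\rm cal}$, condition only on the second half of the calibration sample, which determines the event in Eq. (16). For $Z_{\rm view}$, condition on the whole sample and the attack, which determine both events. We obtain, each with high probability,
$$|\langle Z_{\rm cal},F_d\rangle|,\ \ |\langle Z_{\rm view},F_d\rangle|\le J(d)/100+Cu_0\qquad\text{for all }d .$$

**Screening.** By Eq. (14),
$$\widehat\chi(d)^2-\widehat\chi(0)^2=\|F_d\|^2+2\langle G-\widehat G+b,F_d\rangle+2\langle Z_{\rm cal}+Z_{\rm view},F_d\rangle .$$
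The middle term is at least $-\|F_d\|^2/2-C(u_0+\epsilon^2)$. Also, $\|F_d\|^2\ge J(d)/2-4\|\widehat G-G\|^2$. Consequently
$$\widehat\chi(d)^2-\widehat\chi(0)^2\ge J(d)/5-C_2(u_0+\epsilon^2)\qquad\text{for all }d. \tag{17}$$
The constants $C_1$ and $C_2$ depend only on $\beta$. Set $A_\beta=2C_1C_2$. Every $d\in\mathcal V$ satisfies $\widehat\chi(d)^2\le\widehat\chi(0)^2+A_\beta\widehat u$, and therefore
$$J(d)\le C_3(u_0+\epsilon^2). \tag{18}$$

**Selection.** If $\epsilon^2>u_0$, then $H(\widehat y)\le\sqrt{J(\widehat y)}\le C\epsilon$, as required.

If $\epsilon^2\le u_0$, Eq. (17) gives $\widehat\chi(0)^2\le\inf\widehat\chi^2+2C_2u_0$, so $0\in\mathcal V$. Thus Eq. (15) applies to $\widehat y$, which lies in the deterministic set $\mathcal B(2C_3u_0)$. Considering the cases $g\le\ell^{-1/2}$ and $g>\ell^{-1/2}$ separately gives
$$\min\{u_0^{1/6},\sqrt{u_0}/g\}\le2\ell^{-1/4}.$$
By Lemma 3(a), with high probability the last term of Eq. (15) is at most $C(n^{-1/2}\ell^{-1/4}+n^{-11/12})$. Since $n^{-1}\le n^{-11/12}\le n^{-1/2}\ell^{-1/4}$, the boxed bound follows.

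Finally, suppose $\epsilon=0$ and $\ell\ge C_\beta g^{-2}$. Then $u_0\le2g/\ell$, so Eq. (18) and Lemma 1(b) give $\min\{1,\widehat y^2\}\le C/(g^2\ell)$. For large $C_\beta$ the right side is below one, which proves the last assertion. □

## B PROOFS OF THE LOWER BOUNDS

It suffices to specify scores and shifts. Any such specification can be realized by taking an image to be a vector indexed by $\{0\}\cup\Phi$. The metric reads coordinate $0$, and transformation $\phi$ swaps coordinates $0$ and $\phi$.

### B.1 Grouped banks

In B.1–B.3, rescale so that $h=1/2$. We use integer shifts and two hypotheses $y^*=y\in\{0,1\}$. An estimate with error less than $h$ identifies $y$.

A *group* $(w,P,U)$ consists of $K_0$ transformations, each of weight $w/K_0$. On a calibration image, all shifts in the group equal one random variable with law $P$, and different groups are independent. The target's shifts in the group are drawn iid from $U$ before calibration. This defines a prior on fixed target images.

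Let $\check P$ be the reflection of $P$. The group contributes $wP*\check P$ to $Q_0$. It contributes $w\widehat U*\check P$ to $Q_x$, where $\widehat U$ is the empirical law of the target's shifts. Convolution with a probability measure contracts the norm, and $\mathbb E\|\mu_{\widehat U}-\mu_U\|\le K_0^{-1/2}$. Hence, with prior probability at least $0.99$,
$$\chi_x\le\|\mu_\Omega\|+100K_0^{-1/2},\qquad \Omega=\sum_{\text{groups}}w\,(U-P)*\check P . \tag{19}$$
By Eq. (11), every group contributes nonnegatively to $H$. A group with $P=\delta_0$ contributes at least $(1-e^{-1/2})w\ge w/3$ at every $|d|\ge h$.

Let $\Lambda$ be uniform on $\{-L,\dots,L\}$. As $L\to\infty$, we have $\|\mu_{\Lambda*Q}\|\le\|\mu_\Lambda\|\to0$ for every probability measure $Q$. For a group with $U=\Lambda$, the laws of its entire score vector under the two hypotheses differ by at most $K_0/(2L+1)$ in total variation. We always choose $K_0$ large first, and then $L$ large.

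Suppose that both priors use the same weights, that both give probability at least $0.99$ to $\mathcal I(\chi,\tau)$, and that the two laws of the observed data are within total variation $1/4$. Every test then has average error at least $3/8$. So every rule errs by at least $h$, with probability at least $3/8-0.01>1/3$, on some instance in the class. It suffices to construct such a pair of priors for each of the four terms of $\Gamma_*$.

### B.2 View, attack and mismatch terms

Use the groups $(w,\delta_0,U)$ and $(1-w,\Lambda,\Lambda)$. The margin is at least $w/3$, and the calibration law does not depend on $y$. The second group carries vanishing information as $L\to\infty$.

- **Views.** For finite $m$, take $w=1/(8m)$ and $U=\delta_0$, with no attack. Then $\Omega=0$, and with probability at least $7/8$ no view comes from the first group.
- **Attack.** Take $w=\min\{1,\tau\}$ and $U=\delta_0$, so again $\Omega=0$. Set $t_\phi=-y$ on the first group and $t_\phi=0$ elsewhere. This costs at most $\tau$ and makes the first group's scores zero under both hypotheses.
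- **Mismatch.** Take $w=\min\{1,\chi/4\}$ and $U=\Lambda$, with no attack. Then $\|\mu_\Omega\|\le\chi/2$, and the first group also carries vanishing information.

In each case the conditions of B.1 hold for large $K_0$ and $L$.

### B.3 Calibration term

Let $W\ge1$ and $0<\theta\le1/4$, and put $\alpha=1-2\theta$. Let $B(z)\propto e^{-|z|/W}$ be a probability law on $\mathbb Z$, and let $B_j$ be its $j$-fold convolution. Ratios of neighboring masses of $B$ lie between $e^{-1/W}$ and $e^{1/W}$, and convolution preserves this property. Also $B_2(0)=\sum_zB(z)^2\ge c/W$. Therefore
$$|T_iB_j-B_j|\le\frac CW B_j\quad(|i|\le2),\qquad B_2(0),\,B_2(-1)\ge\frac cW . \tag{20}$$
For $r\in\{0,1\}$ define
$$V_r=B+\frac\alpha4\Big(\alpha B_3+\theta(T_rB+T_{-r}B)-T_{-r}B\Big).$$
Its total mass is one. Since $T_{-r}B\le3B$, we have $V_r\ge B/4+B_3/16$, so $V_r$ is a probability law.

Under hypothesis $y$, set
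$$(s,r)=\begin{cases}(y,0),&m\ge n,\\(0,y),&m<n.\end{cases}$$
This moves the broad curve in whichever sample is smaller. Use no attack and the following groups.

| Group | Weight, before normalization | Calibration law $P$ | Target law $U$ |
|---|---|---|---|
| 1 | $1$ | $\alpha T_{-s}B_2+\theta\delta_{-y}+\theta\Lambda$ | $\delta_{-y}$ |
| 2 | $4$ | $T_{-s}B$ | $T_{-s}V_r$ |
| 3 | $\theta(1-\theta)$ | $\delta_0$ | $\Lambda$ |

**Margin.** Group 3 has normalized weight at least $\theta/8$, so $H(d)\ge\theta/24$ for $|d|\ge h$.

**Mismatch.** Omit the terms that contain a convolution with $\Lambda$. Using $s+r=y$, the unnormalized contributions to $\Omega$ are
$$
\begin{aligned}
\text{group 1:}&\quad \alpha T_{-r}B_2-\alpha^2B_4-\alpha\theta(T_rB_2+T_{-r}B_2)+\theta(1-\theta)\delta_0,\\
\text{group 2:}&\quad -\alpha T_{-r}B_2+\alpha^2B_4+\alpha\theta(T_rB_2+T_{-r}B_2),\\
\text{group 3:}&\quad -\theta(1-\theta)\delta_0 .
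\end{aligned}
$$
They sum to zero. Thus $\|\mu_\Omega\|\to0$ as $L\to\infty$ under both hypotheses, and the bound in Eq. (19) can be made smaller than any $\chi>0$.

**Indistinguishability.** Use the squared Hellinger distance
$$\mathsf d^2(P,P')=\sum_z\big(\sqrt{P(z)}-\sqrt{P'(z)}\big)^2\le\sum_z\frac{(P(z)-P'(z))^2}{P(z)} .$$
It is subadditive over products, and total variation is at most $\mathsf d$.

The two calibration laws of group 1 differ by
$$\mathbf 1\{m\ge n\}\,\alpha(T_{-1}B_2-B_2)+\theta(\delta_{-1}-\delta_0),$$
and the law under $y=0$ is at least $B_2/2$. Those of group 2 differ by $\mathbf 1\{m\ge n\}(T_{-1}B-B)$. By Eq. (20), each calibration image contributes at most
$$C\big(\mathbf 1\{m\ge n\}W^{-2}+W\theta^2\big)$$
to $\mathsf d^2$.

The scores of group 1 are zero under both hypotheses. Those of group 2 are iid with law $T_rV_r$. If $m\ge n$, this law is $V_0$ under both hypotheses, so even the whole group reveals nothing. If $m<n$, at most $m$ distinct scores are observed, at labels independent of $y$. Equation (20) gives
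$$|T_1V_1-V_0|\le\frac CW(B+B_3)\le\frac{16C}{W}V_0,$$
so each observed score contributes $O(W^{-2})$. The scores of group 3 carry vanishing information as $L\to\infty$.

Apart from group 3, the squared Hellinger distance between the two data laws is therefore at most
$$C\big(\ell W^{-2}+nW\theta^2\big).$$
Choose $W=C_4\sqrt\ell$ and $\theta=c_4/\sqrt{nW}$, with absolute constants that make this at most $1/64$. For large $L$, the total variation is below $1/4$. The margin is at least $\theta/24\ge c\,n^{-1/2}\ell^{-1/4}$. Together with B.2, this proves Theorem 3. □

### B.4 The lower bound for TransDiff

*Proof of Proposition 2.* Take $h=1$ and $y^*=0$. The condition $CW\le cW^5$ lets us assume that $W$ is large. Images $X=(X^1,X^2)$ and transformations $\phi=(\phi^1,\phi^2)$ are both uniform on $\mathbb Z_W^2$. For a spacing $D\ge2$ to be chosen, put
$$\Delta_\phi(X)=D\big([X^1+\phi^1]-[X^2+\phi^2]\big),$$
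where $[\cdot]$ is the representative in $\{0,\dots,W-1\}$.

For each fixed $\phi$, the variable $\Delta_\phi(X)/D$ has the triangular law $\pi(z)=(W-|z|)_+/W^2$. For each fixed $x$, the variable $\Delta_\phi(x)/D$ has the same law under $\phi\sim q$. Hence $Q_x=Q_0$ for every $x$, and $g\ge\sum_z\pi(z)^2\ge1/(2W)$.

Let $\Xi=R(\{0\})-R(\{D\})$, with $R$ as in A.4. Its law does not depend on $D$. We have
$$\widehat S(D)\ge R(\{D\}),\qquad \widehat S(v)\le R(\{0\})+e^{-D^2/8}\quad\text{for }|v|\le D/2 .$$
It is therefore enough to prove $\Pr\{\Xi<0\}>1/3$ and then take $D$ large.

For the full bank, $\Xi$ is the mean of $n$ iid copies of
$$Y=\Pr_\phi\{\Delta_\phi(x)-\Delta_\phi(X)=0\}-\Pr_\phi\{\Delta_\phi(x)-\Delta_\phi(X)=D\}.$$
Here $|Y|\le1$ and $\mathbb EY=\frac12\sum_z(\pi(z)-\pi(z-1))^2=W^{-3}$.

With probability $1/W$, we have $X=x+(j,j)$ for some $j\in\{0,\dots,W-1\}$. In that case the two variables $[X^i+\phi^i]-[x^i+\phi^i]$ are iid under $\phi$, with values in $\{j,j-W\}$. They agree with probability at least $1/2$ and never differ by one, so $Y\ge1/2$. Consequently
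$$\operatorname{Var}Y\ge\frac1{4W}-W^{-6}\ge\frac1{5W}.$$

Put $\varsigma^2=\operatorname{Var}(Y)/n$. Then $\mathbb EY/\varsigma\le\sqrt{5n/W^5}$. Since $\mathbb E|Y-\mathbb EY|^3\le2\operatorname{Var}Y$, the Berry–Esseen theorem places the standardized full-bank mean within $O(\sqrt{W/n})$ of the standard normal law in Kolmogorov distance.

For finite $m$, apply Lemma 4 at $d=D$ and let $D\to\infty$, so that $H(D)\to W^{-3}$. Sampling views therefore changes $\Xi$ by a variable with second moment at most
$$\frac{2(W^{-3}+1/n)}m\le10\Big(\frac n{W^5}+\frac1{W^2}\Big)\varsigma^2 .$$
Taking $c$ small and $C$ large in the proposition makes $n/W^5$, $W/n$ and $1/W$ as small as desired. Then $\Pr\{\Xi<0\}$ is as close to $1/2$ as desired. □

*Proof of Theorem 1(b).* Take $W=\lceil(n/c)^{1/5}\rceil$, with $c$ and $C$ from Proposition 2. If $n<CW$, then $n$ is bounded by an absolute constant. If $m<W^3$, then $n^{-3/5}=O(1/m)$. In either case $\Gamma_{\rm TD}=O(\Gamma_*)$, and Theorem 3 gives the claim.

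Otherwise Proposition 2 applies. By Proposition 1, its instance has margin at least a constant multiple of $g^3\ge(2W)^{-3}$, and hence of $n^{-3/5}$, at every $|d|\ge h$. Since $\Gamma_{\rm TD}\le\Gamma_*+n^{-3/5}$, either this instance or the one from Theorem 3 defeats TransDiff at a constant multiple of $\min\{1,\Gamma_{\rm TD}\}$. □
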